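# The Price of Comparability without a Benchmark Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

How precisely can experiments that share no measurement estimate the same causal effect on a latent outcome? Fu and Green (2026) obtain comparable effects by including a common benchmark in every set of measurements. We determine the cost of omitting it when measurements have unknown monotone response curves and additive errors with a known distribution. We prove one minimax lower bound for every nonconstant comparable estimand, with no linearity or differentiability requirement, and show that the latent Mann–Whitney effect attains it. If the latent densities have $s$ derivatives and the errors are ordinary smooth of order $\beta$, the best rate is $n^{-1/2}+n^{-(4s+2)/(4s+4\beta+1)}$. Root-$n$ estimation without a benchmark is therefore possible exactly when $\beta\le s+3/4$. With Gaussian errors the best rate is $(\log n)^{-(s+1/2)}$. A shared binary benchmark then makes its two arm means estimable at the root-$n$ rate, but for estimands that these means do not determine, the best rate is $(\log n)^{-(s+1)}$.

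## 1 Introduction

Experiments on attitudes, abilities and other latent outcomes seldom use identical questionnaires. Fu and Green (2026) show that the usual summary indices then target different quantities, even when the population and the treatment are the same. Their remedy is to fix a benchmark measurement and to map the other measurements onto its scale through bridge functions.

This remedy requires coordination among studies, and it is natural to ask what the coordination buys. Identification does not settle the matter. When the measurements are rich enough, each study identifies the latent distributions up to a monotone change of scale, and any feature that ignores the scale is comparable across studies. Examples include rank effects, points on the latent ROC curve, and divergences between the arms. A lower bound for one such feature leaves open the possibility that another is easy to estimate. We therefore optimize over the estimand as well as the estimator.

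Our main result solves this problem in a model with unknown response curves and calibrated errors. No nonconstant comparable estimand can be estimated at a faster rate than the average effect on the latent percentile rank. Whether a benchmark can be dropped thus depends on a single inequality between the smoothness of the errors and that of the latent densities.

Our second result describes what a benchmark adds under Gaussian errors, where the inequality fails. With a shared binary item, every comparable estimand that can be estimated at a polynomial rate is a function of that item's means in the two arms. We find the best rate for all other estimands, and show that the effect on the latent variance attains it. This yields a uniqueness theorem for the estimand of Fu and Green.

**Related Literature.** Stoetzer et al. (2025) and Fu and Green (2025) study latent outcomes in item response and linear models. Hu and Schennach (2008) and Guo et al. (2026) give nonparametric identification results under restrictions that fix the latent labels. Ogut and Yin (2026) instead fix a consensus scale and bound a regression coefficient. Bond and Lang (2013) and Freyberger (2026) examine which conclusions survive a change of scale. These papers do not ask how accurately the best scale-free parameter can be estimated.

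For a given mixture model, Argañaraz and Escanciano (2026) characterize the targets that carry information at the parametric rate, using range conditions in the tradition of van der Vaart (1991). Such conditions concern differentiable targets. Our bounds cover arbitrary targets and give sharp rates.

The closest work on rates treats one functional at a time. Dattner (2013) gives a minimax deconvolution estimator of $P(X<Y)$ under supersmooth errors, so the Gaussian rate for the rank effect itself is not new. Our estimator of that effect is of the same Fourier type; see also Dattner et al. (2011). Its analysis under ordinary smooth errors follows Butucea's (2007) treatment of $\int f^2$. Our main contribution is the converse for all estimands at once. Its proof combines Ingster's (1987) random signs with an idea from control theory: two rapid oscillations can interact to produce a slow net motion (Sussmann and Liu, 1991).

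## 2 Framework

Treatment $Z\in\{0,1\}$ is randomized, with $\pi_z=P(Z=z)>0$. The potential latent outcome $\eta(z)$ has density $f_z$ and distribution function $F_z$. Write $f=(f_0,f_1)$ and $\eta=\eta(Z)$. Measurement $j$ is
$$Y_j=g_j(\eta)+\epsilon_j .$$
The response curves $g_j$ are unknown. The errors are independent draws from a known density $p$, independent of $(Z,\eta(0),\eta(1))$. A study observes $n$ independent copies of $(Z,Y_1,\dots,Y_J)$, with $J\ge1$ fixed.

Let $\hat u(\omega)=\int e^{i\omega x}u(x)\,dx$ and $\|u\|_{H^t}^2=(2\pi)^{-1}\int(1+\omega^2)^t|\hat u(\omega)|^2d\omega$.

**Assumption 1 (Smoothness).** Fix an integer $s\ge1$ and constants $L,B>0$. Each $f_z$ lies in the set $\mathcal F$ of densities with $H^s$ norm less than $L$. Each $g_j$ lies in the set $\mathcal G$ of increasing $C^{s+1}$ functions $g$ for which $g(0)$, $\log g'$ and the first $s$ derivatives of $\log g'$ are bounded by $B$ in absolute value.

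The curves have the regularity needed to preserve the smoothness of a density. Writing $g_\#u=(u/g')\circ g^{-1}$ for the image of $u$ under $g$, the chain rule gives
$$\|g_\#u\|_{H^s}\le C\|u\|_{H^s},\qquad g\in\mathcal G. \tag{1}$$
The constant $B$ may be arbitrarily small, so our lower bounds apply even when all curves are nearly linear.

**Assumption 2 (Errors).** One of the following holds.

- **(O)** The density $p$ is positive and continuous, $E|\epsilon_j|<\infty$, and $|\hat p(\omega)|\asymp(1+|\omega|)^{-\beta}$ on $\mathbb R$ for some $\beta>1$. Outside a bounded set, $p$ is infinitely differentiable and each ratio $p^{(m)}/p$ is bounded.
- **(G)** The errors are $N(0,\sigma^2)$ with $\sigma>0$.

These cases represent the ordinary smooth and supersmooth regimes of Fan (1991). Case (O) contains the difference of two independent, identically distributed gamma variables with shape $\beta/2$. In particular, it contains Laplace errors, for which $\beta=2$.

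Suppose each measurement set $\mathcal M$ is assigned a target $\tau_{\mathcal M}$, which may depend on $f$ and on the curves in $\mathcal M$. Fu and Green call the targets *measurement-set comparable* if they agree across sets in every population. If two sets are disjoint, their curves can be varied separately, so the common value depends on $f$ alone.

**Definition 1 (Comparable estimand).** A comparable estimand is any map $T:\mathcal F^2\to\mathbb R$. Its minimax risk is
$$R_n(T)=\inf_{\widehat T}\ \sup_{f\in\mathcal F^2,\ g_1,\dots,g_J\in\mathcal G}\big(E|\widehat T-T(f)|^2\big)^{1/2}.$$

We do not assume that $T$ is identified. An unidentified estimand simply has a risk that does not tend to zero.

## 3 Comparability without a Benchmark

### 3.1 The rank scale

Let $F=\pi_0F_0+\pi_1F_1$ be the pooled latent distribution function. The average effect of treatment on the percentile rank $F(\eta)$ is
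$$\tau_R=\int F\,d(F_1-F_0)=\int F_0\,dF_1-\tfrac12 ,$$
the centered Mann–Whitney parameter of the latent outcome. The rank scale can take the place of a benchmark in the bridge equation.

**Proposition 1 (Rank bridges).** *Under Assumptions 1 and 2(O) with $\beta\le s+1$, there is a function $\phi_j$, determined by the pooled law of $Y_j$, such that*
$$E[\phi_j(Y_j)\mid\eta]=F(\eta).$$
*Moreover, $E[\phi_j(Y_j)^2]$ is bounded uniformly over the model.*

The scores $|\mathcal M|^{-1}\sum_{j\in\mathcal M}\phi_j(Y_j)$ therefore have treatment effect $\tau_R$ for every nonempty $\mathcal M$. They are exactly comparable, although no measurement is shared.

To estimate $\tau_R$ under either error type, define
$$\Psi_k(y)=\frac1\pi\int_0^k\frac{\sin\omega y}{\omega\,|\hat p(\omega)|^2}\,d\omega .$$
Let $\widehat\tau_R$ be the average of $\Psi_k(Y_{i1}-Y_{i'1})$ over treated units $i$ and control units $i'$, truncated to $[-1/2,1/2]$. Set it to zero if an arm is empty.

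### 3.2 The best rate over all estimands

Define
$$\rho_n=\begin{cases}n^{-1/2}+n^{-(4s+2)/(4s+4\beta+1)}&\text{under (O)},\\[2pt] (\log n)^{-(s+1/2)}&\text{under (G)}.\end{cases}$$

**Theorem 1 (The rank effect is the easiest comparable estimand).** *Under Assumptions 1 and 2:*

1. *$R_n(\tau_R)=O(\rho_n)$, and $\widehat\tau_R$ attains this bound for a suitable $k$.*
2. *Every nonconstant comparable estimand $T$ satisfies $\liminf_n R_n(T)/\rho_n>0$.*

The idea of the lower bound is as follows. The errors conceal oscillations above some frequency $k$. Assumption 1 allows a density to oscillate at that frequency with amplitude $k^{-s}$, and a response curve with amplitude $k^{-s-1}$. When the two oscillations are in phase, they move probability mass by a net amount of order $k^{-2s-1}$. We can choose the direction of this motion and the arm in which it occurs. Each such step changes $T$ by at most a multiple of $R_n(T)$, and about $k^{2s+1}$ steps connect any two smooth populations. A smaller risk would force $T$ to be constant.

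**Corollary 1 (When a benchmark can be dropped).** *Under Assumptions 1 and 2, a nonconstant comparable estimand with risk $O(n^{-1/2})$ exists if and only if the errors are of type (O) and $\beta\le s+3/4$.*

With Laplace errors and $s\ge2$, studies with no common measurement can estimate the same effect at the parametric rate. With Laplace errors and $s=1$, the best rate is $n^{-6/13}$. The latter case lies in the range $s+3/4<\beta\le s+1$, where Proposition 1 supplies comparable scores with bounded variance but no nonconstant comparable estimand is root-$n$ estimable. Ritov and Bickel (1990) exhibited a similar gap for particular functionals. Here no choice of functional avoids it.

## 4 What a Benchmark Adds

Now let every study also observe a binary benchmark $Y_0$, independent of $Z$ and the errors given $\eta$. We parametrize the latent outcome by the benchmark's log odds:
$$P(Y_0=1\mid\eta)=r(\eta),\qquad r(x)=\frac{e^x}{1+e^x}.$$
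The benchmark scale of Fu and Green is then $r(\eta)$. Their average latent treatment effect is $m_1-m_0$, where $m_z=\int rf_z=E[Y_0\mid Z=z]$.

In this section $\mathcal F$ is replaced by a ball for an equivalent norm: $\mathcal F_b$ is the set of densities $u$ with $\|ru\|_{H^s}+\|(1-r)u\|_{H^s}<L$. Estimands comparable across sets that share only $Y_0$ are maps $T:\mathcal F_b^2\to\mathbb R$. The risk $R_n$ now refers to samples of $(Z,Y_0,Y_1,\dots,Y_J)$.

**Theorem 2 (Beyond the benchmark means).** *Suppose the errors are Gaussian.*

1. *If $T$ is not a function of $(m_0,m_1)$, then $\liminf_n(\log n)^{s+1}R_n(T)>0$.*
2. *The variance effect $\tau_V=\operatorname{Var}r(\eta(1))-\operatorname{Var}r(\eta(0))$ is not a function of $(m_0,m_1)$, and $R_n(\tau_V)=O((\log n)^{-(s+1)})$.*

The means $m_z$ are estimable at the root-$n$ rate. The auxiliary measurements identify more, including the rank and variance effects, but no further comparable estimand can be learned at a polynomial rate.

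Proposition 1 of Fu and Green (2026) shows that comparable scores fitted to pooled data target the average effect on a transformed latent outcome. Theorem 2 determines which transformations can be estimated well.

**Corollary 2 (Uniqueness of the benchmark scale).** *In the setting of Theorem 2, let $T(f)=\int h_F\,d(F_1-F_0)$, where $h_F\in L^1(F)$ depends only on the pooled latent law. Suppose $R_n(T)=o((\log n)^{-(s+1)})$. Whenever the pooled density is everywhere positive, there are constants $a_F,b_F$ with $h_F=a_F+b_Fr$ almost everywhere, and hence $T(f)=b_F(m_1-m_0)$.*

## 5 Conclusion

The value of a shared measurement depends on the smoothness of the errors. If they are calibrated and sufficiently rough, the rank scale gives comparable effects at the parametric rate without coordination. Otherwise no estimand does. Under Gaussian errors with a shared binary item, the benchmark scale is, up to an affine change, the only scale on which average effects can be estimated at a polynomial rate.

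The lower bounds carry over to every larger model, including those with unknown error laws or nonadditive measurements. The upper bounds require a known error law, which the method of Fu and Green does not. All rates are worst-case rates over the stated classes with $J$ fixed. We have not determined the analogue of Theorem 2 for ordinary smooth errors or for nonbinary benchmarks.

# Supplementary Information

We write $\nu_\sigma$ for the $N(0,\sigma^2)$ density and $\nu=\nu_1$. For any pair of densities $f$, $P^n_{f,g}$ is the law of the sample when all $J$ curves equal $g$. Two laws are *close* if their total variation distance is at most $1/4$. Constants $c,C>0$ never depend on $n$ or $k$.

## A Proofs of the Upper Bounds without a Benchmark

### A.1 Proof of Proposition 1

Let $\tilde F$ and $\tilde f$ be the pooled distribution function and density of $X=g_j(\eta)$. They are determined by the law of $Y_j$ because $\hat p$ has no zeros. Also $\tilde F(X)=F(\eta)$.

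The function $\Delta(x)=\tilde F(x)-E\tilde F(x+\epsilon_j)$ is integrable, and
$$|\hat\Delta(\omega)|=|\hat{\tilde f}(\omega)|\,\frac{|1-\hat p(-\omega)|}{|\omega|}\le\frac{C|\hat{\tilde f}(\omega)|}{1+|\omega|}.$$
By (1) and $\beta-1\le s$, the formula $\hat\psi(\omega)=\hat\Delta(\omega)/\hat p(-\omega)$ defines a function with $\|\psi\|_{L^2}\le C$. It satisfies $E\psi(x+\epsilon_j)=\Delta(x)$. Thus $\phi_j=\tilde F+\psi$ is a bridge, and $E\psi(Y_j)^2\le\|p\|_\infty\|\psi\|_{L^2}^2\le C$. ∎

### A.2 Proof of Theorem 1, part 1

Let $X_0,X_1$ be independent with densities $\tilde f_z=(g_1)_\#f_z$. By monotonicity and the Dirichlet integral,
$$\tau_R=\tfrac12E\operatorname{sign}(X_1-X_0)=\frac1\pi\int_0^\infty\frac{E\sin\omega(X_1-X_0)}{\omega}\,d\omega .$$
A difference of two errors has characteristic function $|\hat p|^2$, so the untruncated estimator is unbiased for the integral over $[0,k]$. By Cauchy–Schwarz and (1), its bias is at most
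$$\int_k^\infty|\hat{\tilde f}_0\,\hat{\tilde f}_1|\,\omega^{-1}d\omega\le Ck^{-2s-1}.$$

Condition on the assignments. Except with exponentially small probability, each arm has at least $cn$ units. The part of $\Psi_k$ coming from $\omega\in[0,1]$ is bounded, since $|\hat p(\omega)|^{-2}=1+O(\omega)$. The Fourier transform of the remaining part has modulus $1\{1\le|\omega|\le k\}/(|\omega||\hat p|^2)$. Observations and their differences have densities bounded by $\|p\|_\infty$. Hoeffding's decomposition and Plancherel's identity therefore bound the variance by
$$\frac Cn+\frac Cn\sum_z\int_1^k\frac{|\hat{\tilde f}_z|^2}{\omega^2|\hat p|^2}\,d\omega+\frac C{n^2}\int_1^k\frac{d\omega}{\omega^2|\hat p|^4}.$$

Under (O), this is at most $C(n^{-1}+n^{-1}k^{2\beta-2s-2}+n^{-2}k^{4\beta-1})$. With $k=n^{2/(4s+4\beta+1)}$, the last two terms are $O(k^{-4s-2})$. Under (G), take $k=\sqrt{\log n}/(2\sigma)$. The variance is then $O(n^{-3/4})$ and the bias is $O(\rho_n)$. ∎

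## B Proof of the Lower Bound without a Benchmark

### B.1 A comparison lemma

The following lemma holds in the models of both Section 3 and Section 4.

**Lemma 1.** *Let $(f,g)$ be a parameter in the model, and let $(f^\xi,g^\xi)$ be a random parameter in the model taking finitely many values. If $P^n_{f,g}$ and $E_\xi P^n_{f^\xi,g^\xi}$ are close, then*
$$P_\xi\{|T(f^\xi)-T(f)|>8R_n(T)\}\le3/8 .$$
*In particular, two fixed parameters with close laws have values of $T$ within $8R_n(T)$. If $\liminf_nR_n(T)=0$, then $T$ is uniformly continuous in $L^1$.*

*Proof.* Take $\delta>R_n(T)$ and an estimator with risk at most $\delta$. Draw $\xi$, and then draw the sample from $P^n_{f^\xi,g^\xi}$. By Chebyshev's inequality, $|\widehat T-T(f^\xi)|>4\delta$ has probability at most $1/16$. By closeness, $|\widehat T-T(f)|>4\delta$ has probability at most $1/16+1/4$. Combine the two bounds and let $\delta\downarrow R_n(T)$. For the last claim, $P^n_{f,\mathrm{id}}$ and $P^n_{\tilde f,\mathrm{id}}$ are close whenever $\max_z\|f_z-\tilde f_z\|_{L^1}\le1/(4n)$. ∎

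### B.2 Reduction to a smooth path

To prove part 2 of Theorem 1, suppose $R_n=R_n(T)=o(\rho_n)$ along a subsequence, to which we restrict $n$. We show that $T$ is constant.

It suffices to change one arm at a time, and by symmetry we change arm 1. Any three members of $\mathcal F$ can be approximated in $L^1\cap H^s$ by densities of the form $(1-\kappa)u+\kappa\nu$, where $u\in C_c^\infty$ is a density and $\kappa>0$ is common to the three. By Lemma 1 it is therefore enough to prove
$$T(f_0,f_1+U')=T(f_0,f_1) \tag{2}$$
when $U\in C_c^\infty$ and $f_0$, $f_1$, $f_1+U'$ are members of $\mathcal F$ of this form.

Along the path $f^\lambda=(f_0,f_1+\lambda U')$, $0\le\lambda\le1$, the densities are at least $\kappa\nu$ and have uniformly bounded derivatives of each order. Their $H^s$ norms stay a positive distance below $L$. Constants below may depend on this path.

First suppose that (O) holds with $\beta\le s+3/4$, so that $\rho_n\asymp n^{-1/2}$. The chi-squared divergence between the laws of $(Z,\eta)$ at $\lambda$ and $\lambda+1/N$ is at most $C/N^2$. With $N=\lceil A\sqrt n\rceil$ and $A$ large, the corresponding sample laws are close. The two sides of (2) then differ by at most $8NR_n\to0$.

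### B.3 Ordinary smooth errors

Now let (O) hold with $\beta>s+3/4$. Fix a compact interval $I$ containing all points within distance 1 of the support of $U$. Put $\mathsf Ku(y)=\int u(x)\prod_{j=1}^Jp(y_j-x)\,dx$.

**Lemma 2.** *If a density $u_0$ is at least $c_0>0$ on $I$, then every bounded $u$ supported in $I$ satisfies $\int(\mathsf Ku)^2/\mathsf Ku_0\le C\|u\|_{H^{-\beta}}^2$.*

*Proof.* By (O), $p(y+x)\asymp p(y)$ uniformly for $y\in\mathbb R$ and $x$ in a compact set. Choose $\zeta\in C_c^\infty$ equal to one on $[0,1]-I$, and put $p_m=p\,\zeta(\cdot-m)$ for $m\in\mathbb Z$. Then
$$|\hat p_m(\omega)|\le Cp(m)(1+|\omega|)^{-\beta}.$$
For large $|m|$ this follows by integration by parts. For the finitely many other $m$, it holds because $\hat p_m$ is the convolution of $\hat p$ with a Schwartz function.

On the cube $\prod_j[m_j,m_j+1]$ we have $\mathsf Ku_0\ge c\prod_jp(m_j)$. On the same cube, $\mathsf Ku$ agrees with the function whose Fourier transform is $\hat u(\sum_j\omega_j)\prod_j\hat p_{m_j}(\omega_j)$. The $J$-fold convolution of $(1+|\omega|)^{-2\beta}$ is $O((1+|\omega|)^{-2\beta})$. By Plancherel's identity, the cube contributes at most $C\|u\|_{H^{-\beta}}^2\prod_jp(m_j)$. Sum over cubes, using $\sum_mp(m)<\infty$. ∎

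Let $M=\lceil\beta\rceil$ and $k=\lceil An^{2/(4s+4\beta+1)}\rceil$. The *cells* are the $O(k)$ intervals $I_i=[i/k,(i+1)/k]$ that meet the support of $U$. Call a function supported in a cell *balanced* if it is orthogonal to all polynomials of degree at most $M$. Any sum $w$ of balanced functions satisfies
$$\|w\|_{H^{-\beta}}\le k^{-\beta}\|w\|_{L^2}. \tag{3}$$
Indeed, the $M$-fold primitive of a balanced function vanishes outside its cell, which gives $\|w\|_{H^{-M}}\le k^{-M}\|w\|_{L^2}$. Hölder's inequality then gives (3).

**Lemma 3.** *Let $\xi_i$ be independent uniform signs, and suppose $f^\lambda+w^\xi$ is a pair of densities for every $\xi$, where $w^\xi=e+\sum_i\xi_io_i$. In each arm, suppose that $o_i$ is balanced on $I_i$ with $\|o_i\|_\infty\le Ck^{-s}$, and that $e$ is bounded and supported in $I$ with $\|e\|_{H^{-\beta}}\le Ck^{-2s-\beta}$. If $A$ is large enough, $P^n_{f^\lambda,\mathrm{id}}$ and $E_\xi P^n_{f^\lambda+w^\xi,\mathrm{id}}$ are close.*

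*Proof.* Define $\langle w,\tilde w\rangle=\sum_z\pi_z\int\mathsf Kw_z\,\mathsf K\tilde w_z/\mathsf Kf^\lambda_z$, with norm $|\cdot|_*$. By Lemma 2 and (3), $|e|_*\le Ck^{-2s-\beta}$ and
$$\Big|\sum_ic_io_i\Big|_*^2\le Ck^{-2s-2\beta-1}\sum_ic_i^2$$
for all real $c_i$. Hence $|w^\xi|_*\le Ck^{-s-\beta}$ and, by duality, $\sum_i\langle w^\xi,o_i\rangle^2\le Ck^{-4s-4\beta-1}$.

Let $\xi'$ be an independent copy of $\xi$. Averaging over $\xi'$ and using $\cosh x\le e^{x^2/2}$, we find that the chi-squared divergence of the mixture satisfies
$$1+\chi^2=E(1+\langle w^\xi,w^{\xi'}\rangle)^n\le E\exp(n\langle w^\xi,w^{\xi'}\rangle)\le\exp\big(Cnk^{-3s-2\beta}+Cn^2k^{-4s-4\beta-1}\big).$$
Since $n\le(k/A)^{2s+2\beta+1/2}$ and $s\ge1$, a large $A$ gives $\chi^2\le1/4$. The total variation distance is at most $\sqrt{\chi^2}/2$. ∎

We now construct one step along the path. For $\gamma\in(0,1]$ to be chosen, put
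$$a=\gamma k^{-s},\qquad N=\lceil k/a^2\rceil .$$
Fix $\lambda\in[0,1-1/N]$. The bounds below are uniform in $\lambda$, $\gamma$, the cell and the arm.

**Step 1: a linear system in each cell.** Choose $\theta\in C_c^\infty(0,1)$ with integral one and extend it periodically. Put $U_k(x)=U(x)\theta(kx)$. Choose a nonzero $v\in C_c^\infty(0,1)$ orthogonal to all polynomials of degree at most $M+2s$.

In cell $i$ and arm $z$, use the coordinate $t=kx-i\in[0,1]$, and write
$$h(t)=f_z^\lambda(x),\qquad W(t)=zU_k'(x)/N .$$
Then $\int W=0$, $\|W\|_\infty\le Ca^2$ and $\|h^{(m)}\|_\infty\le C_mk^{-m}$. For $b=\pm a$ and large $k$, the map $G_b(t)=t+bv(t)$ is a diffeomorphism of $[0,1]$. Set
$$\psi_{j,b}=\frac{G_b^j-t^j}b=jt^{j-1}v+b\binom j2t^{j-2}v^2+O(b^2).$$
We seek $d_b\in C_c^\infty(0,1)$ such that
$$\int d_b\,t^j=0\quad(0\le j\le M),\qquad \int d_b\,\psi_{j,b}=\frac1b\int Wt^j-\int h\,\psi_{j,b}\quad(1\le j\le M). \tag{4}$$

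The functions $1,t,\dots,t^M,v,tv,\dots,t^{M-1}v$ are linearly independent, because $v$ vanishes near zero but not identically. There is therefore a fixed subspace of $C_c^\infty(0,1)$, of dimension $2M+1$, on which the linear map on the left of (4) is invertible at $b=0$. For small $b$ it remains invertible, and its inverse changes by $O(b)$. We solve (4) in this subspace.

Taylor expansion of $h$ and the choice of $v$ give $\int ht^{j-1}v=O(k^{-2s})$. The last right side in (4) thus equals
$$b\Big\{a^{-2}\int Wt^j-\binom j2\int ht^{j-2}v^2\Big\}+O(k^{-2s}).$$
The expression in braces is bounded and does not depend on the sign of $b$. Consequently, in any norm on the subspace,
$$d_b=b\,d^\circ+O(k^{-2s}), \tag{5}$$
with $d^\circ$ bounded and independent of that sign.

Equations (4) say that $d_b$ is balanced and that $\int(h+d_b)G_b^j=\int(h+W)t^j$ for $0\le j\le M$. Hence
$$\tilde d_b=(G_b)_\#(h+d_b)-h-W$$
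is also balanced. Expanding the change of variables gives, in the supremum norm,
$$\tilde d_b=b\{d^\circ-(hv)'\}+O(k^{-2s}). \tag{6}$$

**Step 2: admissibility.** Let $f^\xi$ be $f^\lambda$ with $d_{a\xi_i}$ added in each cell $i$ and each arm. Let $g^\xi$ act as $G_{a\xi_i}$ in the coordinate of cell $i$, and as the identity outside the cells. The curve is the same in both arms.

By (5), $f_z^\xi-f_z^\lambda$ has supremum norm $O(k^{-s})$ and $H^s$ norm at most $C(\gamma+k^{-s})$. The function $g^\xi-\mathrm{id}$ and its first $s+1$ derivatives are bounded by $C\gamma$. Fix $\gamma$ so small that $f^\xi\in\mathcal F^2$ and $g^\xi\in\mathcal G$ for all large $k$.

**Step 3: two comparisons.** Write
$$d_{a\xi_i}=\tfrac12\xi_i(d_a-d_{-a})+\tfrac12(d_a+d_{-a}).$$
Both parts are balanced. By (5), the first is $O(k^{-s})$ and the second is $O(k^{-2s})$. Inequality (3) and Lemma 3 show that $E_\xi P^n_{f^\xi,\mathrm{id}}$ is close to $P^n_{f^\lambda,\mathrm{id}}$.

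Next,
$$g^\xi_\#f_z^\xi-f_z^{\lambda+1/N}=\sum_i\tilde d_{a\xi_i}+z(U_k-U)'/N .$$
By (6), the sum splits in the same way. For the last term, expand $\theta-1$ in its absolutely convergent Fourier series, which has no constant term. Since $\hat U$ decays rapidly, $\|Ue^{2\pi imk\,\cdot}\|_{H^{1-\beta}}\le Ck^{1-\beta}$ for integers $m\ne0$. The last term therefore has $H^{-\beta}$ norm at most $Ck^{1-\beta}/N\le Ck^{-2s-\beta}$.

Because $P^n_{f^\xi,g^\xi}=P^n_{g^\xi_\#f^\xi,\mathrm{id}}$, Lemma 3 shows that $E_\xi P^n_{f^\xi,g^\xi}$ is close to $P^n_{f^{\lambda+1/N},\mathrm{id}}$.

Apply Lemma 1 to both comparisons. Since $3/8+3/8<1$, for some $\xi$ the value $T(f^\xi)$ is within $8R_n$ of both $T(f^\lambda)$ and $T(f^{\lambda+1/N})$. Summing over the $N$ steps, the two sides of (2) differ by at most $16NR_n$. This tends to zero because $N=O(k^{2s+1})=O(1/\rho_n)$.

### B.4 Gaussian errors

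When all curves equal $g$, the mean of $Y_1,\dots,Y_J$ is $g(\eta)$ plus a $N(0,\sigma^2/J)$ error, and the deviations from this mean are independent noise. It therefore suffices to compare the laws of $g(\eta)$ after convolution with $\nu_{\sigma/\sqrt J}$. Let $\Theta$ be uniform on $[0,2\pi]$.

**Lemma 4.** *Suppose $\int(1+|x|)|u|\le C_0$ and $|\hat u(\omega)|\le C_0e^{-\omega^2/C_0}$. Let $V,D$ be smooth, real, $2\pi$-periodic functions bounded by $C_0$. For $k\ge1$, let $\mu$ be the image of $u(y)V(ky)\,dy$ under $y\mapsto y+D(ky)$, and let $\bar\mu$ have density $E[V(\Theta)u(x-D(\Theta))]$. Then*
$$\|(\mu-\bar\mu)*\nu_{\sigma/\sqrt J}\|_{L^1}\le Ce^{-ck^2},$$
*where $c,C$ depend only on $C_0$ and $\sigma^2/J$.*

*Proof.* Expand $V(t)e^{i\omega D(t)}=\sum_mc_m(\omega)e^{imt}$, with $|c_m|\le C_0$. Then $\hat\mu(\omega)=\sum_mc_m(\omega)\hat u(\omega+mk)$, and the term $m=0$ is the transform of $\bar\mu$. The transform of $\mu-\bar\mu$ is thus bounded everywhere, and is $O(e^{-ck^2})$ for $|\omega|\le k/2$.

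The convolution $\Delta$ in the statement consequently satisfies $\|\Delta\|_{L^2}\le Ce^{-ck^2}$. Also $\int|x\Delta(x)|\,dx\le C$. Now minimize $\|\Delta\|_{L^1}\le\sqrt{2R}\,\|\Delta\|_{L^2}+C/R$ over $R>0$. ∎

We return to (2). As $\varsigma\to0$, the function $(U*\nu_\varsigma-U)'$ tends to zero in $L^1\cap H^s$, and its ratio to $\nu$ tends to zero uniformly. By continuity of $T$, we may replace $U$ by $U*\nu_\varsigma$ for small fixed $\varsigma$. Then $U$ satisfies the conditions of Lemma 4, and $U$ and each of its derivatives are $O(e^{-x^2})$. The path stays above $\kappa\nu/2$, with $H^s$ norms a positive distance below $L$.

Put
$$k=A\sqrt{\log n},\qquad\alpha=\gamma k^{-s-1},\qquad N=\lceil\gamma^{-2}k^{2s+1}\rceil .$$
Let $V(t)=\cos(t+\vartheta)$, with the phase chosen so that $\int U(y)V(ky)\,dy=0$. Set $H(y)=y+\alpha V(ky)$. For small $\gamma$, $g=H^{-1}$ lies in $\mathcal G$. Define
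$$w=-\frac2\alpha H_\#\{U\,V(k\,\cdot)\},\qquad \bar w(x)=-\frac2\alpha E[V(\Theta)U(x-\alpha V(\Theta))].$$
Both have integral zero. Since $EV(\Theta)=0$ and $EV(\Theta)^2=1/2$, Taylor's formula bounds $\bar w-U'$ and its first $s$ derivatives by $C\alpha\nu$. Moreover, $\|w/N\|_{H^s}\le C\gamma$ and $|w|/N\le Ck^{-s}\nu$.

Let $u_l=f_1+l\bar w/N$. For small fixed $\gamma$ and large $k$, all the densities $u_l$ and $u_l+w/N$, $0\le l\le N$, belong to $\mathcal F$. Keeping $f_0$ fixed, we make two comparisons.

- Under the curve $g$, compare $u_l$ with $u_l+w/N$. The densities of $g(\eta(1))$ differ by $-2(\alpha N)^{-1}U\,V(k\,\cdot)$, and Lemma 4 applies with $D=0$.
- Under the identity curve, compare $u_l+w/N$ with $u_{l+1}$. They differ by $(w-\bar w)/N$, and Lemma 4 applies with $D=\alpha V$.

In each case the sample laws are within $Cne^{-ck^2}$ in total variation, so they are close when $A$ is large. Lemma 1 gives
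$$|T(f_0,f_1+\bar w)-T(f_0,f_1)|\le16NR_n\to0,$$
because $N=O((\log n)^{s+1/2})$. Since $\bar w\to U'$ in $L^1$, (2) follows. This completes the proof of Theorem 1. Corollary 1 follows by comparing the exponents in $\rho_n$. ∎

## C Proofs for the Model with a Benchmark

### C.1 Proof of Theorem 2, part 1

Suppose $R_n(\log n)^{s+1}\to0$ along a subsequence. By Lemma 1, $T$ is uniformly continuous in $L^1$. We show that it is invariant under a diffusion that eventually erases everything except the benchmark means.

**Step 1: the diffusion.** Write a density as $u=q_0+q_1$, with *components* $q_0=(1-r)u$ and $q_1=ru=e^xq_0$. Thus $q_\ell$ is the joint density of $\eta$ and $\{Y_0=\ell\}$. For a random variable $D$ with $Ee^D=1$, define
$$S_Du(x)=\sum_{\ell=0}^1E[e^{\ell D}q_\ell(x-D)].$$
The $\ell$th term equals $e^{\ell x}Eq_0(x-D)$, so these terms are the components of $S_Du$. Each is the convolution of $q_\ell$ with a probability law. Hence $S_D$ preserves the benchmark mean, maps $\mathcal F_b$ into itself and is an $L^1$ contraction. For independent $D,D'$ we have $S_DS_{D'}=S_{D+D'}$.

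We apply $S_D$ to both arms. Write $S^t$ for the case $D\sim N(-t/2,t)$, so that
$$S^tu=q_0*N(-t/2,t)+q_1*N(t/2,t).$$
We claim that
$$T(S^tf)=T(f)\qquad\text{for all } f\in\mathcal F_b^2,\ t>0. \tag{7}$$
By continuity, we may assume that in each arm $q_0$ is the convolution of a nonnegative $C_c^\infty$ function with a Gaussian density. Both components are then Schwartz functions satisfying the conditions of Lemma 4.

**Step 2: one small step.** Put $k=A\sqrt{\log n}$, $\alpha=\gamma k^{-s-1}$, and
$$D(\vartheta)=\alpha\cos\vartheta-\log Ee^{\alpha\cos\Theta},\qquad H(y)=y+D(ky),\qquad g=H^{-1}.$$
Write $S=S_{D(\Theta)}$. In each arm define
$$q_\ell^*=H_\#\{q_\ell\,e^{\ell D(k\,\cdot)}\}=(q_\ell\circ g)\,g'\,e^{\ell(x-g(x))}.$$
Then $q_1^*=e^xq_0^*$. By Lemma 4, $q_0^*+q_1^*$ has mass $1+O(e^{-ck^2})$. Normalize it in each arm to obtain a pair of densities $f^*$.

The chain rule gives $\|q_\ell^*-q_\ell\|_{H^s}\le C\gamma\|q_\ell\|_{H^{s+1}}$. Thus $f^*\in\mathcal F_b^2$ and $g\in\mathcal G$ for small fixed $\gamma$ and large $k$.

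Apply Lemma 4 to each component, with $V=e^{\ell D}$, which has mean one. With zero shift, the lemma shows that $P^n_{f^*,g}$ is close to $P^n_{f,\mathrm{id}}$ when $A$ is large. With shift $D$, it shows that $P^n_{f^*,\mathrm{id}}$ is close to $P^n_{Sf,\mathrm{id}}$. Therefore
$$|T(Sf)-T(f)|\le16R_n. \tag{8}$$

**Step 3: iteration.** Fix $t$ and let $N=\lfloor2t/\alpha^2\rfloor$. The variable $D(\Theta)$ is $O(\alpha)$. Under its law tilted by $e^{\ell D}$, it has mean $(2\ell-1)\alpha^2/4+O(\alpha^3)$ and variance $\alpha^2/2+O(\alpha^3)$.

Sums of at most $N$ independent copies therefore have bounded first absolute moments. Convolution with a probability law increases neither Sobolev norms nor the modulus of a Fourier transform. So (8) applies at each of the first $N$ iterates of $f$ under $S$, with the same $\gamma$ and $A$.

The total change in $T$ is at most $16NR_n$, which tends to zero because $N=O((\log n)^{s+1})$. By the central limit theorem, the $N$-fold convolutions of the two tilted laws converge weakly to $N(\mp t/2,t)$. Translation is continuous in $L^1$, so the $N$th iterate converges to $S^tf$ in $L^1$. This proves (7).

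**Step 4: conclusion.** Suppose $f$ and $\tilde f$ have the same $(m_0,m_1)$. In each arm, the differences $q_\ell-\tilde q_\ell$ have integral zero. Their convolutions with $N(\pm t/2,t)$ therefore tend to zero in $L^1$ as $t\to\infty$. By (7) and uniform continuity,
$$T(f)-T(\tilde f)=T(S^tf)-T(S^t\tilde f)\to0 .$$
Hence $T$ is a function of $(m_0,m_1)$. ∎

### C.2 Proof of Theorem 2, part 2

Perturb a positive $f_1$ by a small $C_c^\infty$ function that is orthogonal to $1$ and $r$ but not to $r^2$. This changes $\tau_V$ and leaves $(m_0,m_1)$ fixed.

For the rate, it suffices to estimate $E\,r(\eta)^2$ within one arm. Put $X=g_1(\eta)$ and $u=r\circ g_1^{-1}$, so that $E[Y_0\mid X]=u(X)=r(\eta)$. Let $K$ be a real, even Schwartz function with $\hat K=1$ on $[-1/2,1/2]$ and $\hat K=0$ outside $[-1,1]$. Define $K_k(x)=kK(kx)$ and
$$\mathcal C=\{(r\circ g^{-1})*K_k:g\in\mathcal G\}.$$
The first $s+1$ derivatives of $u$ are uniformly bounded, and all moments of $K$ of positive order vanish. Hence $\|u-u*K_k\|_\infty\le Ck^{-s-1}$. It follows that
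$$0\le Eu(X)^2-\sup_{Q\in\mathcal C}E[2Y_0Q(X)-Q(X)^2]=\inf_{Q\in\mathcal C}E[u(X)-Q(X)]^2\le Ck^{-2s-2}. \tag{9}$$

For $Q\in\mathcal C$, both $Q$ and $Q^2$ have uniformly bounded supremum and total variation, and their spectra lie in $[-2k,2k]$. Define $\Lambda$ by $\hat\Lambda(\omega)=\hat K(\omega/(8k))e^{\sigma^2\omega^2/2}$. Then $\|\Lambda\|_{L^1}\le C\|\hat\Lambda\|_{H^1}\le Ce^{Ck^2}$ and $\Lambda*\nu_\sigma=K_{8k}$. Therefore
$$2Y_0(Q*\Lambda)(Y_1)-(Q^2*\Lambda)(Y_1)$$
is unbiased for $E[2Y_0Q(X)-Q(X)^2]$.

Estimate $Eu(X)^2$ by the supremum over $\mathcal C$ of the sample mean of this expression, truncated to $[0,1]$. Integration by parts bounds the sampling error, uniformly in $Q$, by
$$Ce^{Ck^2}\sup_{\ell,y}\big|\widehat P(Y_0=\ell,Y_1\le y)-P(Y_0=\ell,Y_1\le y)\big|,$$
where $\widehat P$ is the empirical law in the arm. By the Dvoretzky–Kiefer–Wolfowitz inequality, this supremum has root mean square $O(n^{-1/2})$. With $k$ a small multiple of $\sqrt{\log n}$, the sampling error is $O(n^{-1/4})$, and (9) gives the stated rate. ∎

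### C.3 Proof of Corollary 2

The pooled density $\bar f$ lies in $\mathcal F_b$ by convexity. It is continuous and positive, so $h_F$ is locally integrable. Let $u\in C_c^\infty$ be orthogonal to $1$ and $r$. For small $\delta$, the pair
$$(\bar f-\delta\pi_1u,\ \bar f+\delta\pi_0u)$$
lies in $\mathcal F_b^2$. It has the same pooled law and the same benchmark means as $(\bar f,\bar f)$. Theorem 2 gives $\delta\int h_Fu=T(\bar f,\bar f)=0$. Since this holds for every such $u$, the function $h_F$ is almost everywhere a linear combination of $1$ and $r$. ∎
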